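\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bary}{\mathrm{bary}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title[A short proof of duality for metric extrapolation]{A short proof of duality for metric extrapolation in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note we revisit the metric extrapolation of two probability measures, defined by minimizing a weighted difference of squared Wasserstein distances. Gallou\"et, Natale and Todeschi proved that this problem is equivalent to two convex ones, posed over strongly convex potentials and over transport plans. We obtain both equivalences at once, with existence and a description of all minimizers, from a cycle of three inequalities: Fenchel--Young, Jensen, and the first-order condition of a least-squares problem. The proof needs no minimax theorem, no lift to random variables, and no appeal to Strassen's theorem.
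\end{abstract}

\maketitle

\section{Introduction}

Let $x_0,x_1$ be two points of a metric space $(X,d)$ and let $t>1$. If a globally minimizing geodesic on $[0,t]$ visits $x_0$ at time $0$ and $x_1$ at time $1$, then its endpoint minimizes
\[
x\mapsto \frac{d^2(x,x_1)}{2(t-1)}-\frac{d^2(x,x_0)}{2t}\,.
\]
This function makes sense even when there is no such geodesic, and its minimizers then stand in for the missing endpoint.

We are concerned with the space $\Pt$ of probability measures with finite second moment, and with the distance given by
\[
W_2^2(\alpha,\beta)\coloneqq\min_{\gamma\in\Gamma(\alpha,\beta)}\int|x-y|^2\ed\gamma(x,y)\,,
\]
where $\Gamma(\alpha,\beta)$ denotes the set of plans with marginals $\alpha$ and $\beta$. The \emph{metric extrapolation} \cite{bdf2} from $\nu_0\in\Pt$ to $\nu_1\in\Pt$ at time $t$ is the solution of
\begin{equation}\label{P}\tag{$\mathcal{P}$}
\inf_{\mu\in\Pt}\left\{\frac{W_2^2(\mu,\nu_1)}{2(t-1)}-\frac{W_2^2(\mu,\nu_0)}{2t}\right\}.
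\end{equation}
This problem is not convex in $\mu$. The main result of Gallou\"et, Natale and Todeschi \cite[Theorems 2.6 and 3.3]{GNT} is that it nevertheless has two convex reformulations. Our purpose is to give a short proof of that result, for arbitrary $\nu_0,\nu_1\in\Pt$ and $t>1$.

\subsection{The two convex formulations}
The first one is a dual problem in the sense of Toland. With $u^*$ the Legendre transform of $u$, it reads
\begin{equation}\label{D}\tag{$\mathcal{P}^*$}
\inf\left\{\int u^*\ed\nu_1+\int u\ed\nu_0~:~u-\frac{t-1}{t}\frac{|\cdot|^2}{2}\text{ is proper, convex and l.s.c.}\right\}.
\end{equation}
The second one is the barycentric transport problem
\begin{equation}\label{B}\tag{$\mathcal{B}$}
\inf_{\pi\in\Gamma(\nu_0,\nu_1)}\int|ty-(t-1)\bary(\pi_y)|^2\ed\nu_1(y)\,,\qquad
\bary(\pi_y)\coloneqq\int x\ed\pi_y(x)\,,
\end{equation}
where $\mathrm{d}\pi(x,y)=\mathrm{d}\pi_y(x)\ed\nu_1(y)$. The three optimal values agree up to explicit affine transformations. In addition, solutions $\mu$, $u$ and $\pi$ of the three problems are related by
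\[
\nabla u^*(y)=\bary(\pi_y)\quad\nu_1\text{-a.e.}\,,\qquad
\mu=(t\,\Id-(t-1)\nabla u^*)_\#\nu_1\,.
\]
The complete statement is Theorem \ref{th:main}. One converse implication in \cite[Theorem 3.3]{GNT} needs an additional condition, which the theorem supplies; see Remark \ref{rem:converse}.

\subsection{A cycle of three inequalities}
After normalization, \eqref{P} and \eqref{D} consist in minimizing functionals $\cF(\mu)$ and $\cG(u)$, and \eqref{B} in maximizing a functional $\cH(\pi)$. We prove that
\begin{equation}\label{eq:cycle}
\inf\cF\;\leq\;\sup\cH\;\leq\;\inf\cG\;\leq\;\inf\cF\,.
\end{equation}
The second inequality comes from Jensen's inequality and the third from the Fenchel--Young inequality. For the first, we take a solution $\pi$ of \eqref{B} and set $T(y)=ty-(t-1)\bary(\pi_y)$. Differentiating the cost along a segment of plans shows that $\pi$ couples $x$ and $T(y)$ optimally for the \emph{classical} quadratic cost. This evaluates the negative term of \eqref{P} at $\mu=T_\#\nu_1$, while the positive term is bounded by using $T$ as a transport map. The description of the minimizers is then read off from the cases of equality.

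\subsection{Related works}
The proof in \cite{GNT} starts from \eqref{D}. A minimizer is constructed with the Arzel\`a--Ascoli theorem. Its optimality conditions are obtained by differentiating the Legendre transform, with a regularization argument taken from \cite{GJ}, and Strassen's theorem \cite{Strassen} converts them into a plan. Uniqueness for \eqref{P} is proved separately, by convexity along generalized geodesics \cite{MP,bdf2}.

The simplest proof known to us is the later one by the same authors \cite[Sections 2 and 3]{GNT26}, which also allows several negative coefficients. As in the work of Bertucci and Lions \cite{BL}, problem \eqref{P} is lifted to the $L^2$ space of an atomless probability space, where it is strongly convex. Exchanging two infima and using measurable selection gives \eqref{D}. To reach \eqref{B}, one computes the conjugate and biconjugate of the lifted transport cost, applies a minimax theorem, applies Strassen's theorem, and finally returns from the probability space to $\Rd$. The exchange of infima is already brief, and our Lemma \ref{lem:toland} is one half of it. The saving lies in the other steps, which are all replaced by the two lemmas of Section \ref{sec:bary}. In particular, a single existence argument serves the three problems, and the convex order plays no role.

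Up to a dilation (see \cite{KKN}), the relation between \eqref{D} and \eqref{B} is the duality for barycentric transport of \cite{GRST}, whose optimizers were described by Gozlan and Juillet \cite{GJ}. Their description has also been derived from general theorems on weak transport, namely a monotonicity principle in \cite{BBP} and dual attainment in \cite{BPRS}. We use none of these results.

Most of our ingredients are familiar. Lemma \ref{lem:moreau} is Moreau's decomposition \cite{Moreau}; compare \cite[equation (3.5)]{GNT26}. Lemma \ref{lem:toland} is one inequality in Toland's duality \cite{Toland}, which Carlier \cite{Carlier} applied to differences of transport costs. Lemma \ref{lem:jensen} is the usual weak duality for barycentric costs, and its equality case is used in \cite[Lemma 2]{GLS}. The linearization of weak transport problems at a minimizer is studied in general by Ehrlacher, Lelotte and Nenna \cite{ELN}. Our contribution is the observation that this linearization gives the first inequality in \eqref{eq:cycle} directly, and that the whole theorem then follows.

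\subsection{Structure of the paper}
Section \ref{sec:toland} lists the classical facts we rely on and proves the last inequality in \eqref{eq:cycle}. Section \ref{sec:bary} proves the other two. In Section \ref{sec:equiv} we state the theorem and deduce it.

\section{Brenier potentials and Toland duality}\label{sec:toland}

In this section we bring \eqref{P} and \eqref{D} to a common normalization and compare them. From now on $\nu_0,\nu_1\in\Pt$ and $t>1$ are fixed, the label of a problem also denotes its value, and
\[
s\coloneqq t-1\,,\qquad q\coloneqq\frac{|\cdot|^2}{2}\,,\qquad
M(\alpha)\coloneqq\int q\ed\alpha\,,\qquad
c\coloneqq\frac{M(\nu_1)}{s}-\frac{M(\nu_0)}{t}\,.
\]

\subsection{Classical facts}
A proper convex l.s.c.\ function $\varphi:\Rd\to(-\infty,\infty]$ is a supremum of affine functions. Its integral against a measure in $\Pt$ is therefore well defined in $(-\infty,\infty]$, and Jensen's inequality applies to it. Besides disintegration and the narrow compactness of $\Gamma(\nu_0,\nu_1)$, we use two textbook results, on which \cite{GNT,GNT26} also rely.

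The first is Kantorovich duality for the quadratic cost \cite[Theorems 1.3 and 2.9]{Villani}: for $\alpha,\beta\in\Pt$,
\begin{equation}\label{eq:kanto}
C(\alpha,\beta)\coloneqq\max_{\gamma\in\Gamma(\alpha,\beta)}\int\langle x,y\rangle\ed\gamma(x,y)
=\min_\varphi\left\{\int\varphi\ed\alpha+\int\varphi^*\ed\beta\right\},
\end{equation}
where $\varphi$ ranges over proper convex l.s.c.\ functions, and both extrema are attained. A minimizer $\varphi$ is called an \emph{optimal Brenier potential from $\alpha$ to $\beta$}. For such a $\varphi$ both integrals on the right are finite.

The second concerns a proper, l.s.c.\ and strongly convex function $u$. Its transform $u^*$ is finite and differentiable, $\nabla u^*$ is Lipschitz, and $\nabla u^*(y)$ is the only maximizer of $x\mapsto\langle x,y\rangle-u(x)$; see \cite[Theorem 18.15]{BC}. In particular $u^*$ grows at most quadratically.

\subsection{Dual formulation}
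Since $W_2^2(\alpha,\beta)/2=M(\alpha)+M(\beta)-C(\alpha,\beta)$, the objective of \eqref{P} equals $\cF(\mu)/(ts)+c$, where
\begin{equation}\label{eq:F}
\cF(\mu)\coloneqq M(\mu)-t\,C(\nu_1,\mu)+s\,C(\nu_0,\mu)\,.
\end{equation}
We call $u$ \emph{admissible} if it satisfies the constraint in \eqref{D}, and we then set
\[
w_u\coloneqq tu-sq\,,\qquad v_u\coloneqq tq-su^*\,,\qquad
T_u\coloneqq\nabla v_u=t\,\Id-s\nabla u^*\,.
\]
The map $u\mapsto w_u$ is a bijection from admissible functions onto proper convex l.s.c.\ functions, and $v_u\in L^1(\nu_1)$. From $u-q=(w_u-q)/t$ and $u^*-q=(q-v_u)/s$ we see that the objective of \eqref{D} equals $\cG(u)/(ts)+c+M(\nu_0)+M(\nu_1)$, where
\begin{equation}\label{eq:G}
\cG(u)\coloneqq s\int w_u\ed\nu_0-t\int v_u\ed\nu_1\;\in(-\infty,\infty]\,.
\end{equation}
We will bound $\cG$ from both sides by writing $v_u$ once as a minimum and once as a maximum.

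\begin{lemma}\label{lem:moreau}
Let $u$ be admissible. For every $y\in\Rd$,
\begin{equation}\label{eq:moreau}
t\,v_u(y)=\min_x\big\{q(ty-sx)+s\,w_u(x)\big\}
=\max_z\big\{t\langle y,z\rangle-q(z)-s\,w_u^*(z)\big\}\,,
\end{equation}
and the extrema are attained only at $x=\nabla u^*(y)$ and $z=T_u(y)$. Moreover, $v_u$ is convex and
\begin{equation}\label{eq:fenchel}
w_u(\nabla u^*(y))+w_u^*(T_u(y))=\langle\nabla u^*(y),T_u(y)\rangle\,.
\end{equation}
\end{lemma}

\begin{proof}
The first expression in braces equals $t^2q(y)-ts(\langle x,y\rangle-u(x))$. Its minimum is thus $t\,v_u(y)$, attained only at $\bar x=\nabla u^*(y)$. The optimality condition at $\bar x$ is $T_u(y)=ty-s\bar x\in\partial w_u(\bar x)$, which is \eqref{eq:fenchel}. Subtracting the second expression in braces from the first, evaluated at $\bar x$, leaves
\[
q(T_u(y)-z)+s\big(w_u(\bar x)+w_u^*(z)-\langle\bar x,z\rangle\big)\,.
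\]
By the Fenchel--Young inequality and \eqref{eq:fenchel}, this is nonnegative and vanishes exactly at $z=T_u(y)$. Finally, the maximum in \eqref{eq:moreau} is one of affine functions of $y$, so $v_u$ is convex.
\end{proof}

\begin{lemma}\label{lem:toland}
Let $\mu\in\Pt$, and let $u$ be such that $w_u$ is an optimal Brenier potential from $\nu_0$ to $\mu$. Then $\cG(u)\leq\cF(\mu)$, and equality implies $\mu=(T_u)_\#\nu_1$.
\end{lemma}

\begin{proof}
Let $\gamma\in\Gamma(\nu_1,\mu)$ attain $C(\nu_1,\mu)$. We integrate against $\mathrm{d}\gamma(y,z)$ the lower bound on $t\,v_u(y)$ given by the maximum in \eqref{eq:moreau}:
\[
t\int v_u\ed\nu_1\;\geq\; t\,C(\nu_1,\mu)-M(\mu)-s\int w_u^*\ed\mu
\;=\;s\int w_u\ed\nu_0-\cF(\mu)\,.
\]
The last step uses $\int w_u^*\ed\mu=C(\nu_0,\mu)-\int w_u\ed\nu_0$. Equality forces $z=T_u(y)$ for $\gamma$-a.e.\ $(y,z)$, and then $\mu=(T_u)_\#\nu_1$.
\end{proof}

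\section{The barycentric formulation}\label{sec:bary}

In this section we compare \eqref{B} with each of the other two problems. Let $\langle\cdot,\cdot\rangle_{\nu_1}$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(\nu_1;\Rd)$. For $\pi\in\Gamma(\nu_0,\nu_1)$ we set
\begin{equation}\label{eq:H}
b_\pi(y)\coloneqq\bary(\pi_y)\,,\qquad T_\pi\coloneqq t\,\Id-s\,b_\pi\,,\qquad
\cH(\pi)\coloneqq-\frac12\|T_\pi\|^2\,,
\end{equation}
so that solving \eqref{B} means maximizing $\cH$. By Jensen's inequality $b_\pi\in L^2(\nu_1;\Rd)$, and $b_\pi$ is characterized by
\begin{equation}\label{eq:b}
\langle g,b_\pi\rangle_{\nu_1}=\int\langle g(y),x\rangle\ed\pi(x,y)
\qquad\text{for all }g\in L^2(\nu_1;\Rd)\,.
\end{equation}
In particular, $b_\pi$ and $T_\pi$ are affine functions of $\pi$.

\begin{lemma}\label{lem:jensen}
For every $\pi\in\Gamma(\nu_0,\nu_1)$ and every admissible $u$ we have $\cH(\pi)\leq\cG(u)$. Equality holds if and only if
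\[
b_\pi=\nabla u^*\quad\nu_1\text{-a.e.}\qquad\text{and}\qquad
\int w_u\circ b_\pi\ed\nu_1=\int w_u\ed\nu_0\,.
\]
\end{lemma}

\begin{proof}
Choosing $x=b_\pi(y)$ in \eqref{eq:moreau}, and then applying Jensen's inequality to each $\pi_y$, we find
\[
t\int v_u\ed\nu_1\;\leq\;\frac12\|T_\pi\|^2+s\int w_u\circ b_\pi\ed\nu_1
\;\leq\;\frac12\|T_\pi\|^2+s\int w_u\ed\nu_0\,.
\]
This is $\cH(\pi)\leq\cG(u)$. The left-hand side is finite and the minimizer in \eqref{eq:moreau} is unique, so the two stated conditions are the cases of equality in the two steps.
\end{proof}

The next lemma closes the cycle, and is the main step of the argument.

\begin{lemma}\label{lem:key}
Problem \eqref{B} has a solution, and every solution $\pi$ satisfies
\[
\cF\big((T_\pi)_\#\nu_1\big)\leq\cH(\pi)\,.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:b} and density, $\|T_\pi\|$ is the supremum of $\int\langle g(y),ty-sx\rangle\ed\pi(x,y)$ over bounded continuous $g$ with $\|g\|\leq1$. Each of these integrals is narrowly continuous on $\Gamma(\nu_0,\nu_1)$, because the integrand is continuous with linear growth and the second moments are fixed. Hence $\pi\mapsto\|T_\pi\|$ is l.s.c.\ on a compact set, and it has a minimizer.

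Let $\pi$ be a minimizer, and write $T\coloneqq T_\pi$ and $\mu\coloneqq T_\#\nu_1$. For any $\pi'\in\Gamma(\nu_0,\nu_1)$, the derivative of $\frac12\|T_{(1-\varepsilon)\pi+\varepsilon\pi'}\|^2$ at $\varepsilon=0^+$ is nonnegative. It equals $s\langle T,b_\pi-b_{\pi'}\rangle_{\nu_1}$, so
\begin{equation}\label{eq:first}
\langle T,b_{\pi'}\rangle_{\nu_1}\leq\langle T,b_\pi\rangle_{\nu_1}\,.
\end{equation}
Now let $\mathrm{d}\gamma(x,z)=\mathrm{d}\gamma_z(x)\ed\mu(z)$ be a plan attaining $C(\nu_0,\mu)$, and choose
\[
\mathrm{d}\pi'(x,y)\coloneqq\mathrm{d}\gamma_{T(y)}(x)\ed\nu_1(y)\,.
\]
The image of $\pi'$ under $(x,y)\mapsto(x,T(y))$ is $\gamma$. Therefore $\pi'\in\Gamma(\nu_0,\nu_1)$, and \eqref{eq:b} and \eqref{eq:first} give
\[
C(\nu_0,\mu)=\int\langle x,T(y)\rangle\ed\pi'(x,y)
=\langle T,b_{\pi'}\rangle_{\nu_1}\leq\langle T,b_\pi\rangle_{\nu_1}\,.
\]
The plan $(\Id,T)_\#\nu_1$ shows that $C(\nu_1,\mu)\geq\langle T,\Id\rangle_{\nu_1}$. Inserting both bounds in \eqref{eq:F}, we conclude that
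\[
\cF(\mu)\leq\frac12\|T\|^2-\langle T,t\,\Id-s\,b_\pi\rangle_{\nu_1}
=-\frac12\|T\|^2=\cH(\pi)\,.\qedhere
\]
\end{proof}

\section{Equivalence of the three problems}\label{sec:equiv}

We can now combine the three inequalities. In the statement below, \eqref{eq:valueD} and points (1) and (2) contain Theorem 2.6 of \cite{GNT}, while \eqref{eq:valueB} and points (3) and (4) correspond to Theorem 3.3 there.

\begin{theorem}\label{th:main}
Let $\nu_0,\nu_1\in\Pt$ and $t>1$. Problems \eqref{D} and \eqref{B} have solutions, problem \eqref{P} has a unique solution $\nu_t$, and
\begin{align}
\eqref{P}&=\eqref{D}-\int\frac{|x|^2}{2}\ed\nu_0(x)-\int\frac{|x|^2}{2}\ed\nu_1(x)\label{eq:valueD}\\
&=-\frac{\eqref{B}}{2t(t-1)}+\int\frac{|x|^2}{2(t-1)}\ed\nu_1(x)-\int\frac{|x|^2}{2t}\ed\nu_0(x)\,.\label{eq:valueB}
\end{align}
Furthermore:
\begin{enumerate}
\item for every solution $u$ of \eqref{D},
\[
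\nu_t=\big(\nabla u^*+t(\Id-\nabla u^*)\big)_\#\nu_1\,;
\]
\item $u$ solves \eqref{D} if and only if $w_u=tu-(t-1)|\cdot|^2/2$ is an optimal Brenier potential from $\nu_0$ to $\nu_t$, and in that case $v_u=t|\cdot|^2/2-(t-1)u^*$ is an optimal Brenier potential from $\nu_1$ to $\nu_t$;
\item given any solution $u$ of \eqref{D}, a plan $\pi\in\Gamma(\nu_0,\nu_1)$ solves \eqref{B} if and only if
\begin{equation}\label{eq:link}
\bary(\pi_y)=\nabla u^*(y)\qquad\text{for $\nu_1$-a.e.\ }y\,;
\end{equation}
\item given any solution $\pi$ of \eqref{B}, an admissible $u$ solves \eqref{D} if and only if \eqref{eq:link} holds and
\begin{equation}\label{eq:slack}
\int w_u\circ\nabla u^*\ed\nu_1=\int w_u\ed\nu_0\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a solution $\bar\pi$ of \eqref{B} and define $\nu_t\coloneqq(T_{\bar\pi})_\#\nu_1$. Given $\mu\in\Pt$, take any $u$ such that $w_u$ is an optimal Brenier potential from $\nu_0$ to $\mu$; there is one by \eqref{eq:kanto}. Lemmas \ref{lem:key}, \ref{lem:jensen} and \ref{lem:toland} give
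\begin{equation}\label{eq:chain}
\cF(\nu_t)\leq\cH(\bar\pi)\leq\cG(u)\leq\cF(\mu)\,.
\end{equation}
Thus $\nu_t$ solves \eqref{P}. For $\mu=\nu_t$ the four terms coincide. Since $\cG\geq\cH(\bar\pi)$ on all admissible functions, we obtain
\[
\min\cF=\min\cG=\max\cH\,,
\]
with all three extrema attained. Undoing the normalizations \eqref{eq:F}, \eqref{eq:G} and \eqref{eq:H} yields \eqref{eq:valueD} and \eqref{eq:valueB}.

It follows that $\pi$ and $u$ are both optimal exactly when $\cH(\pi)=\cG(u)$. Lemma \ref{lem:jensen} then gives point (4) and the necessity of \eqref{eq:link} in point (3). In particular, every solution $u$ of \eqref{D} satisfies $T_u=T_{\bar\pi}$ $\nu_1$-a.e., which proves point (1). If a plan $\pi$ satisfies \eqref{eq:link} with such a $u$, then $T_\pi=T_{\bar\pi}$ $\nu_1$-a.e., so $\pi$ is optimal. This completes point (3).

Next, let $\mu$ be any solution of \eqref{P}. Then \eqref{eq:chain} consists of equalities, whichever optimal Brenier potential $w_u$ was chosen. So $u$ solves \eqref{D}, and $\mu=(T_u)_\#\nu_1=\nu_t$ by Lemma \ref{lem:toland} and point (1). This proves uniqueness and the ``if'' part of point (2).

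Finally, let $u$ solve \eqref{D}, so that $(T_u)_\#\nu_1=\nu_t$. We integrate \eqref{eq:fenchel} against $\nu_1$, using \eqref{eq:slack} on the left and \eqref{eq:link} and \eqref{eq:b} on the right:
\[
\int w_u\ed\nu_0+\int w_u^*\ed\nu_t
=\int\langle x,T_u(y)\rangle\ed\bar\pi(x,y)\leq C(\nu_0,\nu_t)\,.
\]
Likewise, since $v_u$ is convex with gradient $T_u$,
\[
\int v_u\ed\nu_1+\int v_u^*\ed\nu_t
=\int\langle y,T_u(y)\rangle\ed\nu_1(y)\leq C(\nu_1,\nu_t)\,.
\]
By \eqref{eq:kanto} both potentials are optimal, which completes point (2).
\end{proof}

\begin{remark}[The condition in point (4)]\label{rem:converse}
Read literally, point (2) of \cite[Theorem 3.3]{GNT} asserts that an admissible $u$ is optimal as soon as \eqref{eq:link} holds for a solution $\pi$ of \eqref{B}. This implication fails without \eqref{eq:slack}. Take $d=1$, $\nu_0=(\delta_{-1}+\delta_1)/2$ and $\nu_1=\delta_0$. There is only one plan $\pi$, and $\bary(\pi_0)=0$. For every $a\geq(t-1)/t$, the function $u(x)=ax^2/2$ is admissible and satisfies \eqref{eq:link}. Its cost in \eqref{D} is $a/2$, so it is not optimal when $a>(t-1)/t$. Condition \eqref{eq:slack} itself does appear in \cite{GNT}, among the optimality conditions of Lemma 2.5.
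\end{remark}

\begin{remark}[Convex order and Strassen's theorem]
The facts about convex order that enter the earlier proofs are consequences here. First, \eqref{eq:link} and Jensen's inequality show that $(\nabla u^*)_\#\nu_1$ is dominated by $\nu_0$ in convex order whenever $u$ solves \eqref{D}.

Second, one recovers Strassen's theorem in $\Pt$ from barycentric duality, as is done in \cite{GRST,BPRS}. Let $\alpha,\beta\in\Pt$ satisfy $\int\varphi\ed\alpha\leq\int\varphi\ed\beta$ for all convex $\varphi:\Rd\to\R$. By monotone convergence the same holds for all proper convex l.s.c.\ $\varphi$. Take $t=2$, $\nu_0=\beta$ and $\nu_1=(\Id/2)_\#\alpha$. The choice $x=2y$ in \eqref{eq:moreau} gives
\[
2\int v_u\ed\nu_1\leq\int w_u\ed\alpha\leq\int w_u\ed\beta\,,
\]
that is, $\cG(u)\geq0$ for all admissible $u$. Hence $\max\cH\geq0$, and a solution $\pi$ of \eqref{B} has $\bary(\pi_y)=2y$ for $\nu_1$-a.e.\ $y$. The image of $\pi$ under $(x,y)\mapsto(2y,x)$ is then a martingale coupling of $\alpha$ and $\beta$.
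\end{remark}

\end{document}
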